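# A Short Proof of the Doubly Robust Rate for Functional Targeted Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional targeted regularization estimates the average dose-response function (ADRF) of a continuous treatment by fitting a spline perturbation together with two neural networks. Nie, Ye, Liu and Nicolae (2021) bounded its $L^2$ error by $O_p(n^{-1/3}\sqrt{\log n}+r_1(n)r_2(n))$, where $r_1$ and $r_2$ are the rates of the two networks. Their proof is a bias–variance analysis of a spline regression with estimated weights. This paper gives a much shorter proof. First, we compare the fitted perturbation with the one that exactly cancels the average outcome error over the observed covariates. The theorem then reduces to one scalar normal equation. Second, we control the noise in that equation by one application of Khintchine's inequality. No design matrix or influence function appears, and under the original assumptions the logarithm disappears from the rate.

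## 1 Introduction

Doses, prices and exposures vary continuously, and their causal effect is usually summarized by the ADRF. An estimator of this curve from observational data can draw on an outcome regression and on a conditional density of the treatment. It is doubly robust if it stays consistent when either one is misspecified (Kennedy et al., 2017).

Nie et al. (2021) obtained such an estimator by extending the targeted regularization of Shi et al. (2019) from a scalar to a curve. Their main result, Theorem 2 of that paper, gives its convergence rate. The difficulty is that the networks and the perturbation are fitted on the same data. Their proof writes the spline coefficients through an inverse weighted Gram matrix and bounds its eigenvalues using Huang et al. (2004). It then introduces an intermediate spline, and estimates the bias and several variance terms by union bounds over the basis. A final decomposition passes from the perturbation to the ADRF through the bias formula of an influence function.

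We replace this argument with two observations.

The first concerns what the fitted perturbation should be compared with. The estimator averages over the observed covariates, so we define the comparison function by the same average and center the empirical process conditionally on those covariates. The error of the estimator is then a bounded multiple of the error of the perturbation, plus an ordinary centered sample mean.

The second concerns the noise. A sum of local basis functions with arbitrary signs is uniformly small, so Khintchine's inequality bounds all coordinates of the empirical process at once. The same bound covers products of two splines, which removes the need for an eigenvalue lemma.

The complete proof is in the Appendix. Its only outside ingredients are symmetrization, contraction, Khintchine's inequality and elementary properties of B-splines. All are stated there, and no result of Nie et al. (2021) is assumed.

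**Notation.** $\mathbb P_n$ is the empirical measure. The norm of $L^2[0,1]$ is $\|\cdot\|_{L^2}$ and the supremum norm is $\|\cdot\|_\infty$. For a class $\mathcal F$ of functions of one observation,
$$\mathrm{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\tau_if(y_i,x_i,t_i)\Big|,$$
where the $\tau_i$ are independent uniform signs. As this definition presupposes, suprema are taken to be measurable. We write $a\lesssim b$ if $a\le Cb$ for a nonrandom constant $C$ that depends on neither $n$ nor the spline dimension.

## 2 Problem Statement and Background

The data $(y_i,x_i,t_i)$, $1\le i\le n$, are independent copies of an outcome $Y$, covariates $X$ and a treatment $T\in[0,1]$. Let $\mu(t,x)=\mathbb E(Y\mid T=t,X=x)$, and let $\pi(t\mid x)$ be the conditional density of $T$. The target is $\psi(t)=\mathbb E(Y\mid \mathrm{do}(T=t))$.

**Assumption 1.** (a) The density $\pi$ is bounded away from zero. (b) Every backdoor path between $T$ and $Y$ is blocked by $X$.

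**Remark 1.** This assumption enters only through the adjustment formula $\psi(t)=\mathbb E\mu(t,X)$.

## 3 Functional Targeted Regularization

### 3.1 The Estimator

Let $\mathcal Q$ be the class of outcome networks, $\mathcal U$ the class of density networks, and $\mathcal B_{K_n}$ a spline space of dimension $K_n$. The triple $(\hat\mu,\hat\pi,\hat\epsilon)$ minimizes
$$
\mathbb P_n\big[(y-m)^2-\alpha\log p\big]+\beta_n\,\mathbb P_n\Big[\Big(y-m-\frac{\epsilon(t)}{p}\Big)^2\Big]\tag{1}
$$
over $(m,p,\epsilon)\in\mathcal Q\times\mathcal U\times\mathcal B_{K_n}$, where $\beta_n>0$ tends to zero. The ADRF is estimated by
$$
\hat\psi(t)=\frac1n\sum_{i=1}^n\Big(\hat\mu(t,x_i)+\frac{\hat\epsilon(t)}{\hat\pi(t\mid x_i)}\Big).
$$

### 3.2 The Exact Perturbation

For a function $f(t,x)$, write $A_nf(t)=\frac1n\sum_if(t,x_i)$. Define
$$
w=\frac1{\hat\pi},\qquad \epsilon^\circ=\frac{A_n(\mu-\hat\mu)}{A_nw},\qquad R=\mu-\hat\mu-\epsilon^\circ w.\tag{2}
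$$
We call $\epsilon^\circ$ the exact perturbation, because its residual satisfies $A_nR=0$ at every treatment level. Two identities follow immediately:
$$
\hat\psi-\psi=(\hat\epsilon-\epsilon^\circ)\,A_nw+(A_n\mu-\psi),\tag{3}
$$
$$
A_n(\pi wR)=A_n\big((\pi-\hat\pi)\,wR\big).\tag{4}
$$
By (3), it is enough to show that $\hat\epsilon$ is close to $\epsilon^\circ$. The left side of (4) is the amount by which $\epsilon^\circ$ violates the noiseless normal equation of (1). The right side is a product of a density error and an outcome error, which is the source of double robustness.

### 3.3 Convergence Rate for the Whole ADRF

The following conditions are those of Nie et al. (2021).

**Assumption 2.**

(i) For some $c\ge1$, the density $\pi$ and all members of $\mathcal U$ take values in $[1/c,c]$, while $\mu$ and all members of $\mathcal Q$ take values in $[-c,c]$.

(ii) The noise $V=Y-\mu(T,X)$ is centered and sub-Gaussian, with $V\perp X$ and $V\perp T$.

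(iii) The second derivatives of $\pi$, of $\mu$ and of the members of $\mathcal U$ and $\mathcal Q$ are bounded.

(iv) At least one of $\hat\pi,\hat\mu$ is uniformly consistent. The classes $\mathcal Q$ and $\mathcal U$, and the class $\mathcal G$ of slices $x\mapsto m(t,x)$ of members of $\mathcal Q$, have Rademacher complexity $O(n^{-1/2})$.

(v) $\mathcal B_{K_n}$ is spanned by the B-splines of a fixed degree $d$ on equally spaced knots, and $K_n\asymp n^{1/6}$.

**Remark 2.** The bound in (iii) is understood to be uniform over the classes, and $d\ge1$. The original proof uses both conventions when it takes the spline approximation error to be $O(K_n^{-2})$. For $d=0$ the result is false. Indeed, let $T$ be uniform and independent of $X$, and take $Y=T$, $\mathcal Q=\{0\}$ and $\mathcal U=\{1\}$. Then $\hat\pi=\pi$, but $\hat\psi$ is a step function whose error is at least $1/(\sqrt{12}K_n)\asymp n^{-1/6}$.

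**Theorem 1.** *Let Assumptions 1 and 2 hold, with $K_n\asymp n^{1/6}$ relaxed to $K_n^2\log n=o(n)$. If $\|\hat\pi-\pi\|_\infty=O_p(r_1(n))$ and $\|\hat\mu-\mu\|_\infty=O_p(r_2(n))$, then*
$$
\|\hat\psi-\psi\|_{L^2}=O_p\Big(K_n^{-2}+\sqrt{\frac{K_n\log n}{n}}+r_1(n)r_2(n)\Big).
$$
*In particular, when $K_n\asymp n^{1/6}$,*
$$
\|\hat\psi-\psi\|_{L^2}=O_p\big(n^{-1/3}+r_1(n)r_2(n)\big).
$$

The last display implies Theorem 2 of Nie et al. (2021), which has $n^{-1/3}\sqrt{\log n}$ in place of $n^{-1/3}$.

**Remark 3.** Choosing $K_n\asymp(n/\log n)^{1/5}$ gives the rate $(\log n/n)^{2/5}+r_1(n)r_2(n)$. Nie et al. attribute the gap between their exponent $1/3$ and the classical spline exponent $2/5$ to the need for uniformity over the networks. Theorem 1 shows that this uniformity costs at most a logarithmic factor.

**Remark 4.** The proof does not use the independence conditions in (ii), the consistency condition in (iv), the class $\mathcal G$, or derivatives in $x$. From (1) it uses only that $\hat\epsilon$ minimizes the second term given $\hat\mu\in\mathcal Q$ and $\hat\pi\in\mathcal U$. It therefore also covers the two-stage (TMLE) version, in which the networks are fitted first.

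## 4 Related Work

**Targeted Regularization.** The method descends from TMLE (van der Laan and Rubin, 2006) through Shi et al. (2019). The estimator and the theorem reproved here are due to Nie et al. (2021). We keep two devices from their proof: polarization for products of function classes, and truncation at level $\sqrt{\log n}$. Later extensions treat network interference (Chen et al., 2024), conversion rates (Dan et al., 2026) and balancing weights (Liu et al., 2026). All three state rates with the term $n^{-1/3}\sqrt{\log n}$. We know of no earlier simplification of the original argument.

**Double Robustness and Sieve Targeting.** Identity (4) is a sample version of the familiar product form of the bias, found for continuous treatments in Kennedy et al. (2017). Targeting along a growing basis also underlies the learners of Vansteelandt and Morzywołek (2023) and van der Laan et al. (2024). Rodriguez et al. (2026) use it for the ADRF and obtain pointwise normality and near-optimal rates. These results concern other estimators under other assumptions.

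**Empirical Process Techniques.** Combining optimality of a least squares fit with a uniform deviation bound is standard (van de Geer, 2000). So is conditioning a causal estimand on the observed covariates (Imbens, 2004). Inequality (5) below is the localized basis property of Birgé and Massart (1998). Replacing a Euclidean norm by a randomly signed sum is the device behind the vector contraction inequality of Maurer (2016). Our contribution is the comparison function (2), together with the observation that one uniform bound then suffices.

## 5 Conclusion

The doubly robust rate of functional targeted regularization follows from one normal equation and one uniform bound, once the fitted perturbation is compared with the exact one. This proof uses fewer assumptions than the original, removes its logarithm, and allows a spline dimension that gives the exponent $2/5$.

## A Appendix: Technical Proofs

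### A.1 Notations and Definitions

Throughout, $K=K_n$, $n\ge2$ and $\|\cdot\|=\|\cdot\|_{L^2}$.

**Conditional centering.** Let $\tilde{\mathbb P}_n$ be the law under which $X$ is uniform on $x_1,\dots,x_n$ and $(T,Y)$ has its true conditional distribution given $X$. Put $\nu_n=\mathbb P_n-\tilde{\mathbb P}_n$. Fitted functions are held fixed when integrated against these measures. For bounded functions $f_1,f_2$ of $(t,x)$,
$$\tilde{\mathbb P}_n(yf_1+f_2)=\int_0^1A_n\big(\pi\,(\mu f_1+f_2)\big)\,dt.$$

**Piecewise polynomials.** The knots partition $[0,1]$ into $J=K-d\asymp K$ equal cells. Let $\mathcal S$ be the space of functions that are polynomials of degree at most $2d$ on each cell. It contains $\mathcal B_K$ and all products of two members of $\mathcal B_K$.

Fix an orthonormal basis of the polynomials of degree at most $2d$ on $[0,1]$, transplant it to each cell, and multiply by $\sqrt J$. This gives an orthonormal basis $(e_j)$ of $\mathcal S$. At any point, at most $2d+1$ of its elements are nonzero, so
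$$
\sup_t\sum_j|e_j(t)|\lesssim\sqrt K,\qquad\text{and hence}\qquad\|g\|_\infty\lesssim\sqrt K\,\|g\|\quad\text{for }g\in\mathcal S.\tag{5}
$$

**Three textbook inequalities.**

- *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.6). For independent $W_i$, not necessarily identically distributed, and a class of functions with integrable envelope,
$$\mathbb E\sup_f\Big|\sum_i\big(f(W_i)-\mathbb Ef(W_i)\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\tau_if(W_i)\Big|.$$
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). For bounded $U\subset\mathbb R^n$ and $L$-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$,
$$\mathbb E\sup_{u\in U}\Big|\sum_i\tau_i\phi_i(u_i)\Big|\le2L\,\mathbb E\sup_{u\in U}\Big|\sum_i\tau_iu_i\Big|.$$
We apply this conditionally on the sample.
- *Khintchine* (Ledoux and Talagrand, 1991, Lemma 4.1). For real numbers $b_j$ and independent uniform signs $\sigma_j$, we have $(\sum_jb_j^2)^{1/2}\lesssim\mathbb E|\sum_j\sigma_jb_j|$, with an absolute constant.

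### A.2 Useful Lemmas

The first lemma is the classical spline approximation bound.

**Lemma 1.** *If $f$ has a bounded second derivative on $[0,1]$, then some $s\in\mathcal B_K$ satisfies $\|s-f\|_\infty\lesssim K^{-2}\|f''\|_\infty$.*

The second is the only uniform bound we need. Let
$$\mathcal F=\{(y-m)/p:\ m\in\mathcal Q,\ p\in\mathcal U\}\cup\{p^{-2}:\ p\in\mathcal U\}.$$

**Lemma 2.** *There is a random variable $Z_n\ge0$ with $\mathbb EZ_n\lesssim\sqrt{K\log n/n}$ such that*
$$|\nu_n(g(t)f)|\le Z_n\|g\|\qquad\text{for all }g\in\mathcal S\text{ and }f\in\mathcal F.$$

### A.3 Proof of Theorem 1

Recall $w$, $\epsilon^\circ$ and $R$ from (2), and put $\Delta_n=\|\hat\pi-\pi\|_\infty\|\hat\mu-\mu\|_\infty$.

**Deterministic bounds.** By (i), $w$ and $A_nw$ lie in $[1/c,c]$. Hence $\|\epsilon^\circ\|_\infty+\|R\|_\infty\lesssim\|\hat\mu-\mu\|_\infty\le2c$, and (4) gives
$$\|A_n(\pi wR)\|_\infty\lesssim\Delta_n.\tag{6}$$
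On $[0,1]$ we have $\|f'\|_\infty\le2\|f\|_\infty+\|f''\|_\infty$. So (i) and (iii) bound the first two $t$-derivatives of $\mu$, $\hat\mu$ and $\hat\pi$, and the quotient rule gives $\|(\epsilon^\circ)''\|_\infty\lesssim1$. By Lemma 1 there is $s\in\mathcal B_K$ with
$$\|s-\epsilon^\circ\|_\infty\lesssim K^{-2},\qquad\|s\|_\infty\lesssim1.\tag{7}$$

**The normal equation.** Let $h=\hat\epsilon-s\in\mathcal B_K$. Differentiating (1) in $\epsilon$ along $h$ gives $\mathbb P_nD=0$, where
$$D=hw\,(y-\hat\mu-\hat\epsilon w)=h\cdot\frac{y-\hat\mu}{\hat\pi}-h\hat\epsilon\cdot\frac1{\hat\pi^2}.$$
Put $a=A_n(\pi w^2)$, which lies in $[c^{-3},c^3]$. Since $\mu-\hat\mu-\hat\epsilon w=R+(\epsilon^\circ-s-h)w$, the equation $\tilde{\mathbb P}_nD+\nu_nD=0$ reads
$$
\int_0^1ah^2\,dt=\int_0^1h\,A_n(\pi wR)\,dt+\int_0^1ah\,(\epsilon^\circ-s)\,dt+\nu_nD.\tag{8}
$$
Both $h$ and $h\hat\epsilon$ belong to $\mathcal S$. Lemma 2, (5) and (7) therefore give
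$$|\nu_nD|\le Z_n\|h\|\big(1+\|s+h\|_\infty\big)\lesssim Z_n\|h\|\big(1+\sqrt K\|h\|\big).$$
Insert this bound, (6) and (7) into (8), and cancel one factor $\|h\|$. For a constant $C$,
$$\|h\|\le C\big(\Delta_n+K^{-2}+Z_n\big)+C\sqrt K\,Z_n\|h\|.$$
Now $\mathbb E(\sqrt KZ_n)\lesssim K\sqrt{\log n/n}\to0$. With probability tending to one, the last term is thus at most $\|h\|/2$, and then
$$\|h\|\le2C\big(\Delta_n+K^{-2}+Z_n\big).\tag{9}$$

**Return to the ADRF.** By (3) and (7),
$$\|\hat\psi-\psi\|\lesssim\|h\|+K^{-2}+\|A_n\mu-\psi\|.$$
For each $t$, $A_n\mu(t)$ averages i.i.d. variables that have mean $\psi(t)$ and are bounded by $c$. Hence $\mathbb E\|A_n\mu-\psi\|^2\le c^2/n$. The first claim now follows from (9), Markov's inequality and $\Delta_n=O_p(r_1(n)r_2(n))$. When $K\asymp n^{1/6}$, we have $K^{-2}\asymp n^{-1/3}$ and $\sqrt{K\log n/n}\asymp n^{-5/12}\sqrt{\log n}=o(n^{-1/3})$, which gives the second claim. ∎

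### A.4 Proof of Lemma 1

We use Schoenberg's approximation. The B-splines $\varphi_k$, with repeated end knots, are nonnegative, sum to one, and have supports of length at most $(d+1)/J$. For $d\ge1$ there are points $\xi_k\in\operatorname{supp}\varphi_k\subset[0,1]$ with $\sum_k\xi_k\varphi_k(t)=t$ (de Boor, 2001, Chapters IX–XI). For $s=\sum_kf(\xi_k)\varphi_k$, Taylor's theorem gives
$$|s(t)-f(t)|=\Big|\sum_k\varphi_k(t)\big[f(\xi_k)-f(t)-f'(t)(\xi_k-t)\big]\Big|\le\frac{(d+1)^2}{2J^2}\|f''\|_\infty.\qquad∎$$

### A.5 Proof of Lemma 2

Take
$$Z_n=\sup_{f\in\mathcal F}\Big(\sum_j\big(\nu_n(e_jf)\big)^2\Big)^{1/2}.$$
The uniform inequality is then Cauchy–Schwarz, and it remains to bound $\mathbb EZ_n$.

Let $g_\sigma=\sum_j\sigma_je_j$, with random signs $\sigma_j$ independent of the data. By (5), $\|g_\sigma\|_\infty\lesssim\sqrt K$ for every choice of signs. Khintchine's inequality, symmetrization and contraction give, in that order,
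$$
\mathbb EZ_n\lesssim\mathbb E_\sigma\,\mathbb E\sup_{f\in\mathcal F}|\nu_n(g_\sigma f)|\le2\,\mathbb E_\sigma\,\mathrm{Rad}_n(g_\sigma\mathcal F)\lesssim\sqrt K\,\mathrm{Rad}_n(\mathcal F).\tag{10}
$$
Symmetrization is applied given $x_1,\dots,x_n$. Under this conditioning the observations remain independent and $\mathbb P_n$ has mean $\tilde{\mathbb P}_n$. Contraction is applied with $\phi_i(u)=g_\sigma(t_i)u$.

To bound $\mathrm{Rad}_n(\mathcal F)$, note that Rademacher complexity is subadditive over sums and unions of classes. The maps $u^{-1}$ and $u^{-2}$ on $[1/c,c]$, and $u^2$ on $[-2c,2c]$, extend to Lipschitz maps on $\mathbb R$ that vanish at zero. Also
$$4m/p=(m+1/p)^2-(m-1/p)^2.$$
By contraction and (iv), the classes $\{1/p\}$, $\{p^{-2}\}$ and $\{m/p\}$ therefore have complexity $O(n^{-1/2})$.

Only the class $\{y/p\}$ remains. Since $\mu$ is bounded and $V$ is sub-Gaussian, some $M\lesssim\sqrt{\log n}$ satisfies $\Pr(|Y|>M)\le1/n$. Split $y$ according to whether $|y|\le M$. Contraction for the first part and Cauchy–Schwarz for the second give
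$$
\mathrm{Rad}_n\{y/p\}\le2M\,\mathrm{Rad}_n\{1/p\}+c\,\mathbb E\big[|Y|\,\mathbf 1(|Y|>M)\big]\lesssim\frac{M+\sqrt{\mathbb EY^2}}{\sqrt n}.
$$
Thus $\mathrm{Rad}_n(\mathcal F)\lesssim\sqrt{\log n/n}$, and (10) completes the proof. ∎
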